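# A sharp mesh condition for convex inversion with equal-order elements in incompressible elasticity on a clamped square or cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the convex modified output least-squares method for identifying a shear modulus converges to when the displacement, the pressure and the modulus are all continuous and piecewise linear. The body is a clamped square or cube, the feasible moduli satisfy pointwise and Lipschitz bounds, and the pressure regularization $\varepsilon$, the Tikhonov parameter and the data error tend to zero. The vertices of the mesh may lie up to a distance $\eta$ from those of the standard uniform triangulation. If $\eta^2/\varepsilon\to0$, every cluster point of the reconstructions solves the inverse problem, although the inf-sup condition fails. This condition is sharp. If $\eta^2/\varepsilon\to\infty$ and the measured strain vanishes on no open set, then every feasible modulus that assigns less energy to that strain than the true modulus does is the uniform limit of the reconstructions on suitably chosen meshes. Conversely, no limit that stays above the lower bound assigns more energy. Thus the data impose a single scalar inequality, and the mesh can dictate the rest of the image.

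Keywords: saddle point problems, parameter identification, modified output least-squares, equal-order finite elements, spurious pressure modes, elasticity imaging

## 1. Introduction

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, let $V=H_0^1(\Omega)^d$ and $Q=L^2(\Omega)$, and let $\epsilon(v)$ be the symmetric part of $\nabla v$. We set

$$a(\ell,u,v):=\int_\Omega 2\ell\,\epsilon(u):\epsilon(v),\qquad b(v,q):=\int_\Omega q\operatorname{div}v,\qquad L:=\{v\in V\mid \operatorname{div}v=0\}.$$

For constants $0<a_0<a_1$ and $M>0$, the feasible moduli form the compact convex set

$$A:=\{\ell\in C(\bar\Omega)\mid a_0\le \ell\le a_1,\ \operatorname{Lip}\ell\le M\}.$$

Given a load $f\in V^*$, an incompressible body with modulus $\ell$ has the displacement $u=u(\ell)\in V$ determined, together with a pressure $p\in Q$, by

$$a(\ell,u,v)+b(v,p)=f(v),\qquad b(u,q)=0,\qquad\text{for every }(v,q)\in V\times Q.\tag{1.1}$$

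The inverse problem is to recover $\mu\in A$ from $z:=u(\mu)$, which we assume to be nonzero. A *solution* is any $\ell\in A$ with $u(\ell)=z$.

Jadamba, Khan, Richards and Sama [1] approach this problem through a regularized discretization of (1.1). For $\varepsilon>0$ and finite element spaces $V_h$, $Q_h$, let $(u_h,p_h)=(u_h(\ell),p_h(\ell))$ solve

$$a(\ell,u_h,v)+b(v,p_h)=f(v),\qquad b(u_h,q)-\varepsilon\int_\Omega p_hq=0,\qquad\text{for every }(v,q)\in V_h\times Q_h.\tag{1.2}$$

Given data $(\bar z_h,\hat z_h)\in V_h\times Q_h$, they minimize the modified output least-squares (MOLS) functional

$$J_h(\ell):=\tfrac12a(\ell,u_h-\bar z_h,u_h-\bar z_h)+b(u_h-\bar z_h,p_h-\hat z_h)-\tfrac\varepsilon2\|p_h-\hat z_h\|^2+\kappa\|\ell\|_{H^1}^2,\tag{1.3}$$

which is convex in $\ell$. Here and below, $\|\cdot\|$ is the $L^2$ norm.

Their convergence result ([1], theorem 3.1) needs no relation between $h$ and $\varepsilon$, but it assumes that the unregularized discrete problems have unique, bounded solutions. Their fastest computations, and their three-dimensional phantom reconstruction, use continuous piecewise linear functions for all three unknowns. This $\mathbb P_1\mathbb P_1\mathbb P_1$ scheme rests on a pair that is well known to violate the inf-sup condition [2]. One may still hope that this is harmless, because the familiar symptom of the instability is an oscillating pressure, and the pressure does not appear in the derivative of $J_h$. We therefore ask: *what do the $\mathbb P_1\mathbb P_1\mathbb P_1$ reconstructions converge to?*

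We answer this for meshes obtained from the standard uniform triangulation of step $h$ by moving the interior vertices by at most $\eta\le h/10$. We let $\varepsilon,\kappa\to0$ and $\bar z_h\to z$ in $V$, and we write

$$X(\ell):=\int_\Omega\ell\,|\epsilon(z)|^2,\qquad E:=X(\mu)=\tfrac12f(z).$$

The answer depends on the ratio $\eta^2/\varepsilon$.

- If $\eta^2/\varepsilon\to0$, all cluster points of the reconstructions are solutions (theorem 3.2). On the uniform mesh, $\varepsilon$ may thus tend to zero arbitrarily fast.
- If $\eta^2/\varepsilon$ stays away from zero, there are meshes on which no solution with $\min\ell>a_0$ is a cluster point (theorem 5.1).
- If $\eta^2/\varepsilon\to\infty$ and $\epsilon(z)$ vanishes on no open set, then for every $\ell^*\in A$ with $X(\ell^*)<E$ there are meshes on which all reconstructions converge uniformly to $\ell^*$ (theorem 5.5, the main result).
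- On any of these meshes, a cluster point $\ell$ with $\min\ell>a_0$ satisfies $X(\ell)\le E$ (theorem 2.3).

Among moduli above the lower bound, the last two statements determine the possible limits up to the hyperplane $X=E$.

The closest earlier results concern the direct problem. Johnson and Pitkäranta [3] proved that the velocity of the unstable $Q_1$–$P_0$ pair converges on rectangular meshes. Convergence without a uniform inf-sup condition is also studied in [4, 5], and regularization of unstable pairs in [6]. Sani, Gresho, Lee and Griffiths [7] observed that perturbing a mesh turns an exact spurious pressure mode into an 'impure' one; see also Malkus [8]. That observation is the starting point of our construction. We compute the constraint which such a mode imposes in the limit and show that it can be designed.

The energy form of the objective in section 2 is known for functionals of this type [9, 10], and our passage to the limit is the usual one of $\Gamma$-convergence [11]. To our knowledge, the threshold $\eta^2/\varepsilon$ and the description of the limits of the inversion are new.

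The paper has six sections. Section 2 reduces the optimization problem to a study of the discrete compliance, and section 3 proves convergence. Section 4 computes the limit problem on zigzag meshes. Section 5 proves sharpness and the main result, and section 6 lists what remains open.

## 2. The reconstructions and the discrete compliance

Let $h=1/n$. The *uniform mesh* splits each cube $x+[0,h]^d$, $x\in h\mathbb Z^d$, into the $d!$ simplices on which the coordinates of $y-x$ have a fixed order. We denote its nodal basis by $\varphi_x$ and its nodal interpolation operator by $I$.

Fix sequences $\varepsilon=\varepsilon_h>0$ and $\kappa=\kappa_h\ge0$ tending to zero, and $0\le\eta=\eta_h\le h/10$. A mesh is *admissible* if it is the image of the uniform mesh under $\Phi=\mathrm{id}+\delta$, where $\delta$ is continuous and piecewise linear, vanishes on $\partial\Omega$, and satisfies $|\delta|\le\eta$. Then $|\nabla\delta|\le\sqrt3/5$, so the maps $\Phi$ are uniformly bi-Lipschitz on $\bar\Omega$.

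Let $V_h\subset V$ and $Q_h\subset Q$ be the continuous piecewise linear spaces on such a mesh. With $\hat v:=v\circ\Phi$, a change of variables gives

$$b(v,q)=\int_\Omega\hat q\,\operatorname{cof}\nabla\Phi:\nabla\hat v.\tag{2.1}$$

Let $A_h$ consist of the nodal interpolants, on this mesh, of the elements of $A$. A *reconstruction* is a minimizer $\ell_h$ of $J_h$ over $A_h$. We always assume that $\bar z_h\to z$ in $V$, while $\hat z_h$ is arbitrary. Reconstructions are uniformly Lipschitz, so they have cluster points in $C(\bar\Omega)$, and these belong to $A$.

Let $\Pi_h$ be the $L^2$ projection onto $Q_h$. We define the penalty and the discrete compliance by

$$P_h(v):=\frac1{2\varepsilon}\|\Pi_h\operatorname{div}v\|^2,\qquad \mathcal C_h(\ell):=\max_{v\in V_h}\Big\{f(v)-\int_\Omega\ell|\epsilon(v)|^2-P_h(v)\Big\}.$$

Since $p_h=\varepsilon^{-1}\Pi_h\operatorname{div}u_h$, the maximizer is $u_h(\ell)$, and

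$$\mathcal C_h(\ell)=\tfrac12f(u_h)=\int_\Omega\ell|\epsilon(u_h)|^2+P_h(u_h).\tag{2.2}$$

For a continuous nonnegative quadratic form $P$ on $L$, we similarly set

$$\mathcal C_P(\ell):=\max_{v\in L}\Big\{f(v)-\int_\Omega\ell|\epsilon(v)|^2-P(v)\Big\}.$$

The choice $P=0$ corresponds to (1.1). In particular, $\mathcal C_0(\mu)=E$.

By Korn's inequality, the maximizers in all these problems are bounded in $V$ by a constant depending only on $f$ and $a_0$. Hence the functions $\mathcal C_h$ and $\mathcal C_P$ have a common bound and a common Lipschitz constant for the uniform norm on $\{\ell\ge a_0\}$. We use this fact repeatedly.

**Lemma 2.1.** *For every sequence of reconstructions, there are $\tilde\ell_h\in A$ such that $\|\ell_h-\tilde\ell_h\|_\infty\to0$ and*

$$X(\tilde\ell_h)+\mathcal C_h(\tilde\ell_h)\le\min_A\,(X+\mathcal C_h)+o(1).\tag{2.3}$$

**Proof.** Let $\mathcal K$ be the symmetric bilinear form obtained by adding the two left-hand sides of (1.2). With $U=(u_h,p_h)$ and $Z=(\bar z_h,\hat z_h)$, we have

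$$J_h(\ell)-\kappa\|\ell\|_{H^1}^2=\tfrac12\mathcal K(U-Z,U-Z)=\tfrac12f(u_h)-f(\bar z_h)+\tfrac12\mathcal K(Z,Z).$$

Up to a term independent of $\ell$, this equals $\mathcal C_h(\ell)+\int\ell|\epsilon(\bar z_h)|^2$. Let $\tilde\ell_h\in A$ have the interpolant $\ell_h$. Interpolation changes elements of $A$ by $O(h)$ in the uniform norm, the sets $A_h$ are uniformly bounded in $H^1$, and $|\epsilon(\bar z_h)|^2\to|\epsilon(z)|^2$ in $L^1$. This gives (2.3). $\square$

**Lemma 2.2.** *Assume that $\liminf P_h(v_h)\ge P(v)$ whenever $v_h\in V_h$ and $v_h\rightharpoonup v\in L$ along a subsequence. (This always holds for $P=0$.)*

*(a) For every $\ell\in A$, we have $\limsup\mathcal C_h(\ell)\le\mathcal C_P(\ell)$. Along any subsequence with $\mathcal C_h(\ell)\to\mathcal C_P(\ell)$, the displacements $u_h(\ell)$ converge in $V$ to the maximizer $u_P$ defining $\mathcal C_P(\ell)$, and $P_h(u_h)\to P(u_P)$.*

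*(b) Assume also that for every $w\in L\cap C_c^\infty(\Omega)^d$ and $\gamma>0$, there are $v_h\in V_h$ with $v_h\to w$ in $V$ and $\limsup P_h(v_h)\le P(w)+\gamma$. Then $\mathcal C_h\to\mathcal C_P$ uniformly on $A$.*

**Proof.** By (2.2), $\Pi_h\operatorname{div}u_h\to0$. Testing with interpolants of smooth functions shows that all weak cluster points of $u_h$ lie in $L$. Weak lower semicontinuity now gives the inequality in (a).

If $\mathcal C_h(\ell)\to\mathcal C_P(\ell)$, each weak cluster point is a maximizer and hence equals $u_P$. Moreover, each of the two lower semicontinuous terms $\int\ell|\epsilon(u_h)|^2$ and $P_h(u_h)$ must converge to its value at $u_P$. Convergence of the first one implies strong convergence.

For (b), we use $v_h$ as competitors and recall that $L\cap C_c^\infty(\Omega)^d$ is dense in $L$ [12]. This gives pointwise convergence, which is uniform by equicontinuity. $\square$

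The following restriction holds for every choice of admissible meshes.

**Theorem 2.3.** *Let $\bar\ell$ be a cluster point of reconstructions with $\min\bar\ell>a_0$. Then $X(\bar\ell)\le E$. The inequality is strict if $\limsup\mathcal C_h(\mu)<E$.*

**Proof.** By the Arzelà–Ascoli theorem, there is a subsequence along which $\ell_h\to\bar\ell$ and $\mathcal C_h$ converges uniformly on $A$ to some $\mathcal C$. By (2.3), $\bar\ell$ minimizes $X+\mathcal C$.

For $s<1$ close to $1$, we have $s\bar\ell\in A$. Since $P_h\ge sP_h$, we also have $\mathcal C_h(s\bar\ell)\le\mathcal C_h(\bar\ell)/s$. Therefore

$$X(\bar\ell)+\mathcal C(\bar\ell)\le sX(\bar\ell)+\mathcal C(\bar\ell)/s.$$

Dividing by $1-s$ and letting $s\to1$ gives $X(\bar\ell)\le\mathcal C(\bar\ell)$. It follows that

$$2X(\bar\ell)\le X(\bar\ell)+\mathcal C(\bar\ell)\le E+\mathcal C(\mu),$$

and $\mathcal C(\mu)\le\limsup\mathcal C_h(\mu)\le E$ by lemma 2.2(a). $\square$

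## 3. Convergence on nearly uniform meshes

We first compute the discrete derivatives of the uniform mesh. For a node $x$, put

$$D_l\phi(x):=h^{-d}\int\varphi_x\,\partial_lI\phi=h^{-1}\sum_m\gamma_{l,m}\,\phi(x+hm).$$

The vertices of a simplex form a path with one step in each coordinate direction. The derivative $\partial_l\varphi_y$ equals $1/h$ on the simplices where the step in direction $l$ ends at $y$, equals $-1/h$ where it starts at $y$, and vanishes elsewhere.

Counting paths, we find that $\gamma_{l,-m}=-\gamma_{l,m}$, that only $\pm m\in\{0,1\}^d\setminus\{0\}$ occur, and that for $m\in\{0,1\}^d$ with $s\ge1$ nonzero entries,

$$(d+1)!\,\gamma_{l,m}=\begin{cases}(s-1)!\,(d-s+1)!,&m_l=1,\\-s!\,(d-s)!,&m_l=0.\end{cases}$$

With $\Delta_m\phi:=(\phi(\cdot+hm)-\phi(\cdot-hm))/(2h)$, this reads

$$D_1=\begin{cases}\frac13(2\Delta_{10}+\Delta_{11}-\Delta_{01}),&d=2,\\[2pt] \frac16(3\Delta_{100}+\Delta_{110}+\Delta_{101}+\Delta_{111}-\Delta_{010}-\Delta_{001}-\Delta_{011}),&d=3.\end{cases}\tag{3.1}$$

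The other $D_l$ are obtained by permuting the coordinates. We use these formulas to define $D_l\phi$ at all points.

Let $c_k$ be the sawtooth function of $x_k$ that equals $(-1)^j$ at $x_k=jh$ and is affine in between. Let $e_1,\dots,e_d$ be the standard basis, and set

$$\beta_k:=e_k+(1,\dots,1),\qquad \mathcal D_k:=\beta_k\cdot\nabla.$$

**Lemma 3.1.** *The operators $D_l$ commute. For $\phi\in C_c^\infty(\Omega)$, we have $D_l\phi=\partial_l\phi+O(h^2)$ in every $C^r$ norm. At the nodes,*

$$\big(D_l(c_k\phi)\big)_{l=1}^d=c_k\big(\tfrac13\nabla\phi-\tfrac23(\mathcal D_k\phi)\,e_k\big)+O(h^2).\tag{3.2}$$

**Proof.** The $D_l$ are linear combinations of translations. The expansions follow from (3.1), because $\Delta_m\phi=m\cdot\nabla\phi+O(h^2)$ and $\Delta_m(c_k\phi)=(-1)^{m_k}c_k\Delta_m\phi$. $\square$

We will use two cases of the Poincaré lemma with compact supports [13]. A solenoidal field $w\in C_c^\infty(\Omega)^d$ has the form $w_k=\sum_l\partial_l\Psi_{kl}$ with $\Psi_{kl}=-\Psi_{lk}\in C_c^\infty(\Omega)$. A function in $C_c^\infty(\Omega)$ with mean zero is the divergence of a field in $C_c^\infty(\Omega)^d$.

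For such a field $w$, define $w^h_k:=\sum_lD_l\Psi_{kl}$. For small $h$, these fields are supported in a fixed compact subset of $\Omega$, and lemma 3.1 gives

$$\sum_kD_kw^h_k=0,\qquad w^h=w+O(h^2)\ \text{ in every }C^r\text{ norm}.\tag{3.3}$$

**Theorem 3.2.** *Assume that $\eta^2/\varepsilon\to0$. Then, on every sequence of admissible meshes, $u_h(\ell)\to u(\ell)$ in $V$ for every $\ell\in A$, and every cluster point of the reconstructions is a solution. If $\mu$ is the only solution, then $\ell_h\to\mu$ uniformly.*

**Proof.** We verify the hypothesis of lemma 2.2(b) with $P=0$. Given $w$, define $v_h\in V_h$ by

$$\hat v_h:=I\big(w^h+(\nabla w)\delta\big).$$

On a simplex of the uniform mesh, let $B$ be the value of $\nabla w$ at one vertex. Then

$$\nabla\hat v_h=B\nabla\Phi+B_1+B_2,$$

where

$$B_1:=\nabla Iw^h-B=O(h),\qquad B_2:=\nabla I\big((\nabla w-B)\delta\big)=O(\eta).$$

In particular, $\nabla v_h=\nabla w+O(h)$, so $v_h\to w$ in $V$.

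We have $\operatorname{cof}\nabla\Phi:(B\nabla\Phi)=\det\nabla\Phi\,\operatorname{tr}B=0$, and $\operatorname{cof}\nabla\Phi$ differs from the identity by $O(\eta/h)$. Hence

$$\operatorname{cof}\nabla\Phi:\nabla\hat v_h=\operatorname{tr}B_1+O(\eta)=\operatorname{div}Iw^h+O(\eta).$$

By (3.3), $\operatorname{div}Iw^h$ is orthogonal to every $\varphi_x$. Formula (2.1) therefore gives $|b(v_h,q)|\le C\eta\|q\|$ for $q\in Q_h$. Thus $P_h(v_h)\le C\eta^2/\varepsilon\to0$.

Lemma 2.2 yields the convergence of the displacements, and lemma 2.1 shows that cluster points minimize $X+\mathcal C_0$. Finally,

$$X(\ell)+\mathcal C_0(\ell)=f(z)+\int_\Omega\ell\,|\epsilon(u(\ell)-z)|^2,$$

so the minimizers are exactly the solutions. $\square$

## 4. Zigzag meshes and their limit problem

In this section and the next, the index $k$ runs from $1$ to $d-1$. Given $\psi_k\in C_c^\infty(\Omega)$ and an amplitude $t=t_h>0$, the *zigzag mesh* is defined by

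$$\Phi=\mathrm{id}+t\,\theta\,e_d,\qquad\theta:=I\Big(\sum_kc_k\psi_k\Big).$$

It is admissible if $t\sum_k\|\psi_k\|_\infty\le\eta$, which we assume for small $h$. Only the last coordinate is changed, so the functions $c_k$ still belong to $Q_h$. They are mutually orthogonal, and $\|c_k\|^2=1/3$. We set

$$G_k:=\partial_d\mathcal D_k\psi_k.\tag{4.1}$$

On the uniform mesh, $c_k$ is a spurious pressure mode. On the zigzag mesh, it acts as a smooth body force.

**Lemma 4.1.** *If $v_h\in V_h$ and $v_h\rightharpoonup v$ in $V$, then $t^{-1}b(v_h,c_k)\to-\frac13\int_\Omega G_kv_k$.*

**Proof.** Write $c_k'=\partial_kc_k$. Integration by parts and a change of variables give

$$b(v_h,c_k)=-\int_\Omega c_k'\,\hat v_{h,k}\,(1+t\,\partial_d\theta).$$

On the support of $\varphi_x$, we have $c_k'(y)=-2h^{-1}c_k(x)\operatorname{sign}(y_k-x_k)$. Since $\varphi_x$ is even about $x$, it follows that $\int c_k'\varphi_x=0$ at interior nodes. It remains to prove

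$$-\int_\Omega c_k'\,\hat v_{h,k}\,\partial_d\theta\ \longrightarrow\ -\frac13\int_\Omega G_kv_k.\tag{4.2}$$

The left-hand side equals $h^d\sum_x\hat v_{h,k}(x)\,c_k(x)\,K_k\theta(x)$, where

$$K_k\theta(x):=2h^{-d-1}\int\operatorname{sign}(y_k-x_k)\,\varphi_x\,\partial_d\theta\,dy=2h^{-2}\sum_mm_k\gamma_{d,m}\,\theta(x+hm).$$

To verify the second equality, consider the contribution of $\varphi_{x+hm}$. If $m_k=\pm1$, the sign equals $m_k$ on the common support of the two basis functions. If $m_k=0$, reflection in the point $x+hm/2$ exchanges the two basis functions and preserves the integral, whereas integration by parts in $y_d$ exchanges them and reverses its sign. The contribution is then zero.

With $S_m\phi:=h^{-2}(\phi(\cdot+hm)+\phi(\cdot-hm))$, we obtain

$$K_1=\tfrac13(S_{11}-S_{10})\quad(d=2),\qquad K_1=\tfrac16(S_{101}+S_{111}-S_{100}-S_{110})\quad(d=3).$$

Taylor expansion at the nodes gives

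$$c_1K_1(c_1\psi_1)=-\tfrac13G_1+O(h^2),\qquad c_1K_1(c_2\psi_2)=-\tfrac13c_1c_2\,\partial_2\partial_3\psi_2+O(h^2).$$

The second expression occurs only for $d=3$, and the case $k=2$ is symmetric.

Extend nodal values as constants on the cubes $x+[0,h)^d$. Then $c_kK_k\theta\rightharpoonup-G_k/3$ in $L^2$, because the cross term oscillates. Also $\hat v_{h,k}\to v_k$ in $L^2$, by the $H^1$ bound and Rellich's theorem. This proves (4.2). $\square$

For any $G=(G_k)\in H^{-1}(\Omega)^{d-1}$, define

$$P_G(v):=\frac16\sum_k\langle G_k,v_k\rangle^2,\qquad\mathcal C_G:=\mathcal C_{P_G}.$$

**Theorem 4.2.** *Consider the zigzag meshes with $t=\sqrt\varepsilon$, and let $G$ be given by (4.1). Then $\limsup\mathcal C_h(\ell)\le\mathcal C_G(\ell)$ for every $\ell\in A$. If $\varepsilon/h^2\to0$, then $\mathcal C_h\to\mathcal C_G$ uniformly on $A$, and $u_h(\ell)$ converges in $V$ to the solution $u\in L$ of*

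$$a(\ell,u,v)+\frac13\sum_k\Big(\int_\Omega G_ku_k\Big)\Big(\int_\Omega G_kv_k\Big)=f(v),\qquad\text{for every }v\in L.$$

**Proof.** Bessel's inequality gives $P_h(v_h)\ge\frac3{2\varepsilon}\sum_kb(v_h,c_k)^2$. By lemma 4.1, the first hypothesis of lemma 2.2 holds with $P=P_G$. This proves the first assertion.

Now let $t=o(h)$. We verify the hypothesis of lemma 2.2(b). Given $w$, we set

$$\hat v_h:=I\Big(w^h+t\sum_kc_kW^k\Big),$$

with fields $W^k\in C_c^\infty(\Omega)^d$ to be chosen independently of $h$. Since $t/h\to0$, we have $v_h\to w$ in $V$.

On a zigzag mesh,

$$\operatorname{cof}\nabla\Phi:\nabla\hat v=\operatorname{div}\hat v+tN(\theta,\hat v),\qquad N(\theta,\hat v):=\sum_{l<d}\big(\partial_d\theta\,\partial_l\hat v_l-\partial_l\theta\,\partial_d\hat v_l\big).$$

We shall compute the moments

$$\rho(x):=h^{-d}\,b(v_h,\varphi_x\circ\Phi^{-1})=h^{-d}\int_\Omega\varphi_x\big(\operatorname{div}\hat v_h+tN(\theta,\hat v_h)\big).$$

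The $x_d$-derivatives of $\theta$ and of $I(c_kW^k)$ are bounded, and their other derivatives are $O(1/h)$. Hence $N(\theta,I(c_kW^k))=O(1/h)$.

By translation invariance, there are finitely many constant vectors $\nu^k_{m,m'}$ such that

$$h^{-d}\int\varphi_xN\big(I(c_k\psi_k),Iw^h\big)=c_k(x)\,h^{-2}\sum_{m,m'}\psi_k(x+hm)\,\nu^k_{m,m'}\cdot w^h(x+hm').$$

This bilinear expression vanishes if $w^h$ is replaced by a constant. It also vanishes if $\psi_k$ is replaced by a constant and $w^h$ by an affine field, because $\int\varphi_xc_k'=0$. Its Taylor expansion therefore has no terms of order $h^{-2}$ or $h^{-1}$. By (3.3), it equals $c_k(x)R_k(x)+O(h)$, where $R_k\in C_c^\infty(\Omega)$ depends only on $\psi_k$ and $w$.

Together with (3.2) and (3.3), this gives, uniformly over the nodes,

$$t^{-1}\rho=\sum_kc_k\Big(R_k+\operatorname{div}\big(\tfrac13W^k-\tfrac23W^k_k\,\beta_k\big)\Big)+O(h+t/h).$$

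The linear map $W\mapsto\frac13W-\frac23W_k\beta_k$ is invertible, since its $k$th component is $-W_k$. Let $r_k:=\int R_k$, and take $\chi\in C_c^\infty(\Omega)$ with $\int\chi=1$. By the Poincaré lemma, we can choose the $W^k$ so that

$$t^{-1}\rho=\sum_kr_kc_k\chi+o(1).\tag{4.3}$$

Then $t^{-1}b(v_h,c_k)=t^{-1}h^d\sum_xc_k(x)\rho(x)\to r_k$. Lemma 4.1 identifies $r_k=-\frac13\int G_kw_k$.

We compare $\Pi_h\operatorname{div}v_h$ with $q_h:=3t\sum_kr_kc_k\in Q_h$. Integrating $\varphi_x$ over the variables other than $x_k$ produces $h^{d-1}$ times a one-dimensional hat function. Hence $h^{-d}\int c_k\varphi_x=c_k(x)/3$ at interior nodes. The moments of $q_h$ are therefore $t\sum_kr_kc_k(x)+O(t^2)$ at interior nodes and $O(t)$ at boundary nodes.

The mass matrix is uniformly equivalent to $h^d$ times the identity. Thus (4.3) implies

$$\limsup\ t^{-1}\|\Pi_h\operatorname{div}v_h-q_h\|\le C\|1-\chi\|,$$

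with $C$ independent of $\chi$. Finally, $\|q_h\|^2/(2\varepsilon)=P_G(w)$, and $\|1-\chi\|$ can be made arbitrarily small. Lemma 2.2 completes the proof. $\square$

The forces (4.1) can be chosen almost at will.

**Lemma 4.3.** *For each $k<d$, the set $\{\partial_d\mathcal D_k\psi\mid\psi\in C_c^\infty(\Omega)\}$ is dense in $H^{-1}(\Omega)$. Moreover, the functionals $v\mapsto\sum_k\langle F_k,v_k\rangle$ with $F\in H^{-1}(\Omega)^{d-1}$ are dense in $L^*$.*

**Proof.** Let $y\in H_0^1(\Omega)$ annihilate the first set. Then $\mathcal D_ky$ is independent of $x_d$. Extend $y$ by zero to $\mathbb R^{d-1}\times(0,1)$.

For $0<s<1/2$, the $H^1$ function $y_s:=y(\cdot+se_d)-y$ satisfies $\mathcal D_ky_s=0$ in the slab $\mathbb R^{d-1}\times(0,1-s)$. Along a segment of direction $\beta_k$ crossing this slab, $x_k$ increases by $2(1-s)>1$. Part of each such segment therefore lies where $y_s$ vanishes, and so $y_s=0$. Hence $\partial_dy=0$, which gives $y=0$.

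If $v\in L$ annihilates the second family, then $v_k=0$ for all $k<d$. It follows that $\partial_dv_d=0$, and so $v=0$. Both assertions now follow from the Hahn–Banach theorem. $\square$

## 5. Limits of the reconstructions in the elasticity imaging inverse problem

### 5.1. Sharpness of the mesh condition

**Theorem 5.1.** *Assume that $\liminf\eta^2/\varepsilon>0$. Then there are admissible meshes on which $\limsup f(u_h(\mu))<f(z)$. On these meshes, no solution $\ell$ with $\min\ell>a_0$ is a cluster point of the reconstructions.*

**Proof.** Since $z\ne0$, lemma 4.3 provides functions $\psi_k$ with $P_G(z)>0$. After multiplying them by a small constant, the zigzag meshes with $t=\sqrt\varepsilon$ are admissible for small $h$.

The field $z$ is the only maximizer in the definition of $\mathcal C_0(\mu)$, so $\mathcal C_G(\mu)<E$. By theorem 4.2, $\limsup\mathcal C_h(\mu)<E$, which is the first assertion by (2.2). Every solution satisfies $X(\ell)=f(z)/2=E$, so the second follows from theorem 2.3. $\square$

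The same conclusions hold in the presence of a traction boundary if the vertices may move by a fixed, arbitrarily small fraction of $h$.

**Theorem 5.2.** *Replace $V$ by the space of $H^1$ fields vanishing on a nonempty union of faces of $\Omega$. Assume that $\partial_d\mathcal D_1z_1$ is not the zero distribution, that $\varepsilon=O(h^2)$, and that $\eta=\vartheta h$ with $0<\vartheta\le1/10$. Then the conclusions of theorem 5.1 hold.*

**Proof.** Lemma 2.1, lemma 2.2(a), theorem 2.3 and formula (4.2) hold for this space with the same proofs. Choose $\psi_1$ with $|\psi_1|\le1$ and $\int G_1z_1\ne0$. Set $\psi_2=0$ if $d=3$, and take $t=\vartheta h$.

It suffices to exclude that $\mathcal C_h(\mu)\to E$ along a subsequence. In that case, lemma 2.2(a) with $P=0$ gives $u_h:=u_h(\mu)\to z$ in $V$ and

$$\|\Pi_h\operatorname{div}u_h\|=o(\sqrt\varepsilon)=o(h).\tag{5.1}$$

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near the support of $\psi_1$, and put $q_h:=I(c_1\chi)$. For small $h$, we have $q_h\circ\Phi=q_h$, so $q_h\in Q_h$ and

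$$b(u_h,q_h)=-\int_\Omega\nabla q_h\cdot\hat u_h-t\int_\Omega c_1'\,\hat u_{h,1}\,\partial_d\theta.$$

By (3.2), the first integral equals $h^d\sum_x(c_1\,\xi\cdot\hat u_h)(x)+O(h^2)$, where $\xi$ is a smooth field supported in $\operatorname{supp}\nabla\chi$. The mesh is uniform on a neighbourhood $U$ of this support.

One summation by parts in $x_1$ bounds the functional $v\mapsto h^{d-1}\sum_x(c_1\,\xi\cdot v)(x)$ by $C\|v\|_{H^1(U)}$ on piecewise linear fields. A second summation by parts shows that it tends to zero on the interpolants of any smooth field. Since $u_h$ converges strongly, the first integral is $o(h)$.

By (4.2), it follows that $h^{-1}b(u_h,q_h)\to-\frac\vartheta3\int G_1z_1\ne0$. Since $\|q_h\|$ is bounded, this contradicts (5.1). $\square$

### 5.2. Reconstructions with a prescribed limit

We return to the clamped body and assume that $\eta^2/\varepsilon\to\infty$. In particular, $\varepsilon/h^2\to0$.

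**Lemma 5.3.** *For every sequence $G^j\in H^{-1}(\Omega)^{d-1}$, there are admissible meshes and indices $j(h)\to\infty$ such that $\mathcal C_h-\mathcal C_{G^{j(h)}}\to0$ uniformly on $A$. The vertex displacements can be taken to be $o(h)$.*

**Proof.** Replacing $\eta$ by $\min\{\eta,(h\sqrt\varepsilon)^{1/2}\}$, we may assume that $\eta=o(h)$. The maximizers defining $\mathcal C_G$ are bounded independently of $G$, so $\mathcal C_G$ depends continuously on $G$, uniformly on $A$. By lemma 4.3, we may therefore assume that each $G^j$ has the form (4.1).

By theorem 4.2, there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the $j$th zigzag mesh with $t=\sqrt\varepsilon$ is admissible and satisfies $\max_A|\mathcal C_h-\mathcal C_{G^j}|\le1/j$. We use this mesh for $n_j\le n<n_{j+1}$. $\square$

For $\Lambda>0$, the elementary inequality $\frac16\Lambda^2y^2\ge y-\frac32\Lambda^{-2}$ gives

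$$\mathcal C_{\Lambda F}(\ell)\le\max_{v\in L}\Big\{f(v)-\sum_k\langle F_k,v_k\rangle-\int_\Omega\ell|\epsilon(v)|^2\Big\}+\frac3{\Lambda^2}.\tag{5.2}$$

A first consequence is that the scheme can lock completely.

**Corollary 5.4.** *If $\eta^2/\varepsilon\to\infty$, there are admissible meshes, depending on $f$, on which $u_h(\ell)\to0$ in $V$ uniformly for $\ell\in A$.*

**Proof.** By lemma 4.3 and (5.2), there are $G^j$ with $\max_A\mathcal C_{G^j}\to0$. Apply lemma 5.3 and (2.2). $\square$

The following is our main result.

**Theorem 5.5.** *Assume that $\eta^2/\varepsilon\to\infty$ and that $\epsilon(z)$ does not vanish almost everywhere on any nonempty open subset of $\Omega$. Let $\ell^*\in A$ satisfy $X(\ell^*)<E$. Then there are admissible meshes, with vertex displacements $o(h)$, on which every sequence of reconstructions converges uniformly to $\ell^*$. The meshes do not depend on $\kappa_h$, $\bar z_h$ or $\hat z_h$.*

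**Proof.** Put

$$\tau:=\frac{X(\ell^*)}E\in(0,1),\qquad\sigma:=\frac{\ell^*|\epsilon(z)|}{E\sqrt{1-\tau^2}}\in L^2(\Omega),\qquad Y(\ell):=\int_\Omega\frac{\sigma^2}\ell.$$

We compare the discrete objectives with the continuous function

$$\mathcal F(\ell):=X(\ell)+\frac{E^2}{X(\ell)+1/Y(\ell)},\qquad\ell\in A.$$

We first show that $\ell^*$ is its only minimizer. The Cauchy–Schwarz inequality gives

$$X(\ell)Y(\ell)\ge\Big(\int_\Omega\sigma|\epsilon(z)|\Big)^2=\frac{\tau^2}{1-\tau^2}.$$

Hence $X+1/Y\le X/\tau^2$, and

$$\mathcal F(\ell)\ge X(\ell)+\frac{\tau^2E^2}{X(\ell)}\ge2\tau E.\tag{5.3}$$

Equality in the first step means that $\ell/\ell^*$ is constant almost everywhere on $\{\epsilon(z)\ne0\}$. Equality in the second means that $X(\ell)=X(\ell^*)$. By continuity and the assumption on the strain, $\mathcal F(\ell)=2\tau E$ holds exactly when $\ell=\ell^*$.

We claim that for every $\gamma>0$, there is $G\in H^{-1}(\Omega)^{d-1}$ with

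$$X(\ell^*)+\mathcal C_G(\ell^*)\le2\tau E+\gamma,\qquad X+\mathcal C_G\ge\mathcal F-\gamma\quad\text{on }A.\tag{5.4}$$

The force $G$ will have a fixed part and a rapidly oscillating part.

*Construction of $G$.* By lemma 4.3, we can choose $F\in H^{-1}(\Omega)^{d-1}$ such that

$$\sum_k\langle F_k,v_k\rangle=f(v)-\tau a(\ell^*,z,v)-r(v),\qquad\text{for every }v\in L,$$

with $\|r\|_{L^*}\le1$ as small as we wish. Set $\alpha_k:=\langle F_k,z_k\rangle$. Then

$$\sum_k\alpha_k=2E(1-\tau^2)-r(z).$$

For a frequency $\omega$, let $s_\omega:=\sin\omega(x_1+x_2)$ and $\Sigma:=e_1\otimes e_1-e_2\otimes e_2$. Define

$$\Theta(v):=\int_\Omega\sigma s_\omega\,\Sigma:\epsilon(v),\qquad H_1:=-2\partial_1(\sigma s_\omega),\qquad H_2:=2\partial_2(\sigma s_\omega),$$

where $H_2$ is needed only for $d=3$. As $\omega\to\infty$,

$$\langle H_k,v_k\rangle=\Theta(v)+o(1)\|v\|_V,\qquad\text{uniformly for }v\in L.\tag{5.5}$$

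Indeed, the difference vanishes for $d=2$, and it equals $\pm\int\sigma s_\omega\partial_3v_3$ for $d=3$. Moreover, $\partial_3(\sigma s_\omega)\to0$ in $H^{-1}$. For smooth $\sigma$, this holds because $s_\omega\partial_3\sigma\rightharpoonup0$ in $L^2$, and the general case follows by approximation in $L^2$.

We take

$$G_k:=\Lambda\,(F_k-\alpha_kH_k).$$

*The upper bound.* On $L$, we have

$$f(v)-\sum_k\langle F_k-\alpha_kH_k,v_k\rangle=\int_\Omega\Xi:\epsilon(v)+r_\omega(v),$$

where

$$\Xi:=2\tau\ell^*\epsilon(z)+2E(1-\tau^2)\,\sigma s_\omega\Sigma$$

and, by (5.5), $\limsup_\omega\|r_\omega\|_{L^*}\le C\|r\|_{L^*}$. Here and in the next estimate, $C$ is independent of $F$ and $\Lambda$.

Pointwise, $\Xi:\epsilon(v)-\ell^*|\epsilon(v)|^2\le|\Xi|^2/(4\ell^*)$. By the Riemann–Lebesgue lemma,

$$\int_\Omega\frac{|\Xi|^2}{4\ell^*}\ \longrightarrow\ \tau^2X(\ell^*)+E^2(1-\tau^2)^2\,Y(\ell^*)=\tau E.$$

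The maximizers on the right-hand side of (5.2) remain bounded, and so

$$\limsup_{\omega\to\infty}\mathcal C_G(\ell^*)\le\tau E+C\|r\|_{L^*}+3\Lambda^{-2}.$$

We fix $F$ and $\Lambda$ so that the last two terms add up to less than $\gamma$. The first inequality in (5.4) then holds for large $\omega$.

*The lower bound.* Take $\phi\in C_c^\infty(\Omega)$ with $\int\sigma\phi=1$, and set

$$\zeta:=-\omega^{-2}\phi s_\omega,\qquad w:=(\partial_2\zeta)e_1-(\partial_1\zeta)e_2\in L.$$

Then $\epsilon(w)=\phi s_\omega\Sigma+O(1/\omega)$ and $w\rightharpoonup0$ in $V$. Furthermore, $\Theta(w)\to1$ and $\Theta(z)\to0$. By (5.5),

$$\langle G_k,z_k+w_k\rangle\to\Lambda(\alpha_k-\alpha_k)=0.$$

Using $\lambda(z+w)$ as a competitor, for a fixed $\lambda\in\mathbb R$, we obtain

$$\liminf_{\omega\to\infty}\mathcal C_G(\ell)\ge2\lambda E-\lambda^2\Big(X(\ell)+\int_\Omega\ell\phi^2\Big).$$

The infimum of $\int\ell\phi^2$ over the allowed $\phi$ is $1/Y(\ell)$. Optimizing over $\lambda$ and $\phi$ gives

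$$\liminf_{\omega\to\infty}\big(X(\ell)+\mathcal C_G(\ell)\big)\ge\mathcal F(\ell),\qquad\text{for every }\ell\in A.$$

The functions $\mathcal C_G$ are equicontinuous, $\mathcal F$ is continuous, and $A$ is compact. Hence the second inequality in (5.4) also holds for large $\omega$. This proves the claim.

*Conclusion.* Let $G^j$ satisfy (5.4) with $\gamma=1/j$, and take the meshes of lemma 5.3. By (2.3) and (5.4), every sequence of reconstructions satisfies

$$\mathcal F(\tilde\ell_h)\le X(\tilde\ell_h)+\mathcal C_h(\tilde\ell_h)+o(1)\le X(\ell^*)+\mathcal C_h(\ell^*)+o(1)\le2\tau E+o(1).$$

Each cluster point therefore gives equality in (5.3) and equals $\ell^*$. By compactness, the whole sequence converges. $\square$

**Remark 5.6.** Under the assumptions of theorem 5.5, every constant in the interval $[a_0,\,E/\|\epsilon(z)\|^2)$ is a possible limit, so a stiff inclusion can be erased. Conversely, let $\mu>a_0$ be constant. Any feasible inclusion on a softer background is then a possible limit if its mean, weighted by $|\epsilon(z)|^2$, is less than $\mu$. Both effects occur when the data are the best approximations of the exact displacement and the convex problems are solved exactly.

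## 6. Concluding remarks

The absence of the pressure from the MOLS gradient does not protect the inversion from an unstable element pair. For the clamped square and cube, the vertex displacement acts like a noise level that has to be small compared with $\sqrt\varepsilon$.

There is a simple safeguard. On any shape-regular mesh, the nodal interpolant of a smooth solenoidal field has divergence $O(h)$. Lemmas 2.1 and 2.2 therefore give the conclusions of theorem 3.2 whenever $h^2/\varepsilon\to0$. Theorem 5.1 shows that this condition cannot be weakened if all such meshes are allowed.

Our results are asymptotic, and the unfavourable meshes are designed for the load and the target. We do not claim that the images in [1] are affected. The analytical example there has the displacement $(x_2(1-x_2),\,x_1(1-x_1))$, whose interpolant on the uniform mesh is exactly solenoidal, so it is a particularly favourable test.

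For traction boundaries we have proved only the negative result of theorem 5.2, and the sharp threshold and the set of limits remain to be found. It would also be useful to know what happens on randomly perturbed meshes and on those produced by mesh generators.
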